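\documentclass[10pt]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\R}{\mathrel{\mathsf{R}}}
\newcommand{\init}{u_{\mathsf{init}}}
\newcommand{\high}{\mathsf{above}}
\newcommand{\low}{\mathsf{below}}
\DeclareMathOperator*{\opt}{opt}

\title{On Satisficing without Comparators\\ for Integer Discount Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The \emph{satisficing problem} asks whether a player of a discounted-sum
game can keep the cost below, or above, a rational threshold. For integer
discount factors, Bansal, Chatterjee and Vardi reduced it to a safety or
reachability game and solved it in $\O((|V|+|E|)\cdot\mu\cdot n)$ time.
Here $\mu$ bounds the integer costs and $n$ is the length of an eventually
periodic representation of the threshold. Their proof builds a comparator
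automaton that tracks the accumulated cost.

This work gives a short proof in which the accumulated cost is not tracked.
We round an estimate of each state's optimal cost, which puts an integer
label on each transition, and show that the first non-zero label decides
the game. For an integer threshold, the resulting safety or reachability
game is the given graph with some transitions redirected to two sinks.
The same proof improves the bound to $\O((|V|+|E|)\cdot(n+\log\mu))$,
with unit-cost arithmetic.
\end{abstract}

\section{Introduction}

Discounted-sum games are a basic model of cost and reward in planning and
synthesis. Two players move a token through a graph $(V,E)$ whose
transitions have integer costs of absolute value at most $\mu$, and the
cost at step $j$ is divided by $d^j$. Often it is enough to know whether a
player can meet a given threshold $v\in\Q$. Bansal, Chatterjee and
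Vardi~\cite{BCV21} call this the \emph{satisficing problem}. Their main
theorem~\cite[Theorem~7]{BCV21} concerns integer discount factors $d>1$.
It says that satisficing reduces to a safety game for the relations
$\leq,\geq$, reduces to a reachability game for $<,>$, and is solved in
$\O((|V|+|E|)\cdot\mu\cdot n)$ time when $v$ has an $n$-length
representation.

The existing proofs that we know all follow one plan. They maintain a
counter, the \emph{gap}~\cite{BH14,BHO15}, which is the rescaled difference
between the threshold and the cost paid so far. They determine which gaps
settle the comparison, show that every cost sequence with a sum other than
$v$ reaches such a gap, and count the remaining gaps. The result is a
\emph{comparator automaton}~\cite{BCV18,BV19,BCV21}, which is then
multiplied with the game. The shortest account we know is the one-threshold
case of Bertrand et al.~\cite[Propositions~2 and~3]{BGRRV26}, whose size
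bound is stated in terms of the denominator of $v$. This plan has to handle
every cost sequence, including those that no sensible player would produce.
That is the source of the factor $\mu$.

This work proves the theorem without the counter
(\S\,\ref{sec:rounding}). The observation behind the proof is that
\emph{adding a number in $(-1,1)$ to a non-zero integer does not change
its sign}. A few rounds of value iteration, followed by rounding, estimate
each optimal cost with error less than $1$. After the estimates are
subtracted from the optimality equations, each term is an integer plus an
error. So a transition whose integer is non-zero ends the game at once, and
on the other transitions there is no cost to remember. The whole argument
is Lemma~\ref{lem:sign} and the proof of Theorem~\ref{thm:main}. Beyond the
linear-time solution of reachability games, it uses only the classical
optimality equations, whose proof we include.

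The reduction is smaller as well. It has $(n+1)|V|+2$ states whatever the
costs are, and $|V|+2$ states for an integer threshold. The running time,
with unit-cost arithmetic, falls to $\O((|V|+|E|)\cdot(n+\log\mu))$.
Polynomial time for a fixed discount factor was already
known~\cite{HMZ13}. We have not found an earlier bound that is both linear
in the graph and logarithmic in $\mu$. The two by-products of the comparator
reduction, finite-memory strategies and an extension to temporal goals,
also follow from ours (\S\,\ref{sec:temporal}). We do not reprove the
results of~\cite{BCV21} on comparators themselves, which have other uses.

Our tools have precedents. Subtracting estimates from the optimality
equations is a \emph{potential transformation}~\cite{GKK88}, known in the
discounted setting as reward shaping~\cite{NHR99}.
Kozachinskiy~\cite{Koz21} solves general discounted games by repeatedly
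solving a simpler game on the tight transitions of a potential. What we add
is that, for integer $d$, one rounded potential and one reachability game
answer the threshold question exactly.

\section{Preliminaries}

\subsection{Two-player graph games}

\paragraph{Reachability and safety games.}
An \emph{arena} is a finite directed graph $(V,E)$ in which each state has
a successor and belongs to one of two players, Max and Min. A \emph{play}
is an infinite path in which the owner of each state picks the next one. A
\emph{strategy} makes a player's choices as a function of the history. In a
\emph{reachability game} a designated player must force a visit to a given
set of states from an initial state. In a \emph{safety game} the player
must avoid that set. In both, the winner and a memoryless winning strategy
are found in $\O(|V|+|E|)$ time~\cite{GTW02}.

We write $\opt_{(u,w)}$ for the maximum over the transitions leaving $u$ if
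Max owns $u$, and for the minimum if Min does.

\paragraph{Quantitative games.}
A \emph{quantitative game} $G=(V,\init,E,\gamma)$ is an arena with an
initial state and costs $\gamma:E\to\{-\mu,\dots,\mu\}$, where $\mu\geq1$.
Throughout, the discount factor $d\geq2$ is an integer. The \emph{cost} of
a play $u_0u_1\dots$ is $\sum_{j\geq0}\gamma(u_j,u_{j+1})/d^j$. It lies in
$[-2\mu,2\mu]$.

\begin{definition}[Satisficing problem~\cite{BCV21}]\label{def:sat}
Given $G$, a threshold $v\in\Q$ and ${\R}\in\{<,\leq,>,\geq\}$, decide
whether Min (for $<,\leq$) or Max (for $>,\geq$) has a strategy under which
the cost $c$ of every play from $\init$ satisfies $c\R v$.
\end{definition}

\subsection{Thresholds and optimal costs}

As in~\cite{BCV21}, an \emph{$n$-length representation} of $v$ is an integer
sequence $v[0]\dots v[m]\,(v[m+1]\dots v[n])^\omega$, with $0\leq m<n$,
whose discounted sum is $v$. The base-$d$ expansion of $v$ is one. Let
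$i^+$ be the position after $i$, so $i^+=i+1$ for $i<n$ and $n^+=m+1$. Let
$v_i$ be the discounted sum of the suffix starting at position $i$. Then
\begin{equation}\label{eq:tails}
v_0=v \qquad\text{and}\qquad v_{i^+}=d\,(v_i-v[i]).
\end{equation}

Value iteration is given by $W_0=0$ and
$W_{k+1}(u)=\opt_{(u,w)}(\gamma(u,w)+W_k(w)/d)$. The following facts about
it are classical~\cite{Sha53,ZP96}.

\begin{lemma}\label{lem:classical}
There is $W:V\to[-2\mu,2\mu]$ such that, for all $u$ and $k$,
\begin{equation}\label{eq:bellman}
W(u)=\opt_{(u,w)}\bigl(\gamma(u,w)+W(w)/d\bigr)
\quad\text{and}\quad |W(u)-W_k(u)|\leq 2\mu/d^k .
\end{equation}
From $u$, Min can ensure cost at most $W(u)$ and Max can ensure cost at
least $W(u)$. Hence the answer to the satisficing problem is yes iff
$W(\init)\R v$.
\end{lemma}

\begin{proof}
One round of value iteration maps $[-2\mu,2\mu]^V$ into itself and
contracts the maximum norm by a factor $1/d$. Its fixed point $W$
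satisfies~\eqref{eq:bellman}. If Min always attains the minimum
in~\eqref{eq:bellman}, then every step of a play has
$\gamma(u_j,u_{j+1})\leq W(u_j)-W(u_{j+1})/d$. Dividing by $d^j$ and
summing bounds the cost by $W(u_0)$. Max is symmetric. \qed
\end{proof}

\section{Satisficing via Rounding}\label{sec:rounding}

We have to find the sign of $W(\init)-v$. The error bound
in~\eqref{eq:bellman} does not suffice, as this number may be tiny or zero.
We first show that, for equations of a special form, signs are given by a
reachability game (\S\,\ref{sec:sign}). We then put~\eqref{eq:bellman} in
that form by rounding (\S\,\ref{sec:reduction}).

\subsection{The first non-zero label}\label{sec:sign}

Consider an arena with an integer label $e(p,q)$ on each transition. Call a
play \emph{positive} if it has a non-zero label and the first such label is
positive.

\begin{lemma}\label{lem:sign}
Suppose that numbers $y(p)\in(-1,1)$ satisfy, at every state $p$,
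\begin{equation}\label{eq:error}
d\cdot y(p)=\opt_{(p,q)}\bigl(e(p,q)+y(q)\bigr).
\end{equation}
If $y(p)>0$, then Max can force a positive play from $p$. If $y(p)\leq0$,
then Min can prevent one.
\end{lemma}

\begin{proof}
If $e(p,q)\neq0$, then $e(p,q)+y(q)$ has the sign of $e(p,q)$. In each case
below, the named player always picks a transition that attains the optimum
in~\eqref{eq:error}.

If $y(p)>0$, Max ensures $e(p,q)+y(q)\geq d\cdot y(p)>0$. So either the
label is positive, or it is zero and $y$ at least doubles. Since $y<1$, it
cannot double forever.

If $y(p)\leq0$, Min ensures $e(p,q)+y(q)\leq0$. So either the label is
negative, or it is zero and again $y(q)\leq0$. \qed
\end{proof}

\subsection{Reduction to safety and reachability games}
\label{sec:reduction}

\begin{theorem}\label{thm:main}
Let $G=(V,\init,E,\gamma)$ be a quantitative game with integer costs of
absolute value at most $\mu$. Let $d>1$ be an integer discount factor, and
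let $v\in\Q$ be given with an $n$-length representation. Then the
satisficing problem
\begin{enumerate}
\item reduces to a safety game with $(n+1)|V|+2$ states if
      ${\R}\in\{\leq,\geq\}$;
\item reduces to a reachability game on the same arena if
      ${\R}\in\{<,>\}$;
\item is solved, with unit-cost arithmetic, in
      $\O((|V|+|E|)\cdot(n+\log\mu))$ time, and hence in
      $\O((|V|+|E|)\cdot\mu\cdot n)$ time.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Rounding.} Compute $W_k$ for the least $k$ with $d^k>4\mu$. Its error
is less than $\frac12$. For $p=(u,i)\in V\times\{0,\dots,n\}$, let $b(p)$
be a point of $v_i+\Z$ nearest to $W_k(u)$. Then $y(p)=W(u)-b(p)$ lies in
$(-1,1)$.

\smallskip\noindent
\emph{Labels.} Give $p=(u,i)$ to the owner of $u$. For each $(u,w)\in E$,
add a transition from $p$ to $q=(w,i^+)$ with label
\[
e(p,q)=d\cdot\gamma(u,w)+b(q)-d\cdot b(p).
\]
Since $d$ is an integer, \eqref{eq:tails} puts both $b(q)$ and
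$d\cdot b(p)$ in $v_{i^+}+\Z$. So the label is an integer. Moreover
$e(p,q)+y(q)=d\,\bigl(\gamma(u,w)+W(w)/d-b(p)\bigr)$,
so~\eqref{eq:bellman} gives~\eqref{eq:error}.

\smallskip\noindent
\emph{The game $G^*$.} Redirect transitions with positive labels to a sink
$\high$, and those with negative labels to a sink $\low$. Let
$p_0=(\init,0)$ and $e_0=b(p_0)-v\in\Z$. Start at $\high$ if $e_0>0$, at
$\low$ if $e_0<0$, and at $p_0$ if $e_0=0$. Then
\begin{align*}
W(\init)>v &\implies \text{Max can force a visit to }\high,\\
W(\init)\leq v &\implies \text{Min can avoid }\high.
\end{align*}
Indeed, $W(\init)-v=e_0+y(p_0)$. This has the sign of $e_0$ if $e_0\neq0$,
and otherwise Lemma~\ref{lem:sign} applies. The two conclusions exclude
each other, so both implications are equivalences. By
Lemma~\ref{lem:classical}, they are the reductions for $>$ and $\leq$.
Exchanging the players and the signs gives those for $<$ and $\geq$, with
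$\low$ in place of $\high$.

The $k=\O(1+\log\mu)$ rounds take $\O(|V|+|E|)$ time each. Building and
solving $G^*$ needs $b$ but not $y$, and takes $\O((|V|+|E|)\cdot n)$
time. \qed
\end{proof}

This completes the proof of the main theorem. Nothing below is needed for
it.

\subsection{Remarks on the reduction}

\paragraph{Integer thresholds.}
If $v\in\Z$, every set $v_i+\Z$ is $\Z$, and the position $i$ can be
dropped. Then $b(u)$ is $W_k(u)$ rounded to a nearest integer, and $G^*$ is
$G$ with some transitions redirected to the two sinks.

For example, let $d=2$ and $v=0$. Let Min own two states $s=\init$ and $t$,
each with a loop of cost $1$, and let $(s,t)$ have cost $-1$. Here
$W_k(s)=-2^{1-k}$ for $k\geq1$, so the error interval
in~\eqref{eq:bellman} never determines the sign of $W(s)$. Rounding $W_3$
gives $b(s)=0$ and $b(t)=2$. The loop at $s$ gets label $2$, and the other
two transitions get label $0$. Min can avoid $\high$ but cannot reach
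$\low$. So Min can ensure cost $\leq0$ but not cost $<0$.

\paragraph{Size of comparators.}
No better construction of deterministic comparators removes their
dependence on $\mu$. Take $d=2$, $v=0$, the relation $\leq$, and costs
$a<a'$. The sequence $a(-a)^\omega$ has discounted sum $0$, whereas that of
$a'(-a)^\omega$ is positive. So the $2\mu+1$ possible first costs lead to
distinct states.

\paragraph{Size of the numbers.}
The improved bound does not come from arithmetic on long numbers. All
values in $W_0,\dots,W_k$ are multiples of $1/N$ in $[-2\mu,2\mu]$, where
$N=d^{k-1}\leq4\mu$. Let $f_i$ be the fractional part of $v_i$. We may take
$b(u,i)=f_i+z(u,i)$, where
\[
z(u,i)=\Bigl\lfloor\frac{2N\,W_k(u)+N-\lceil2Nf_i\rceil}{2N}\Bigr\rfloor .
\]
Then $e(p,q)=d\,\gamma(u,w)+z(q)-d\,z(p)-\lfloor df_i\rfloor$. The numbers
$\lceil2Nf_i\rceil$, $\lfloor df_i\rfloor$ and $e_0$ take $\O(n)$
operations on the sums $v_i$, which the construction in~\cite{BCV21} also
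evaluates. All other arithmetic on costs uses integers of
$\O(\log\mu+\log d)$ bits.

\paragraph{Equality.}
The preamble of~\cite[Theorem~7]{BCV21} also mentions equality, although
the satisficing problem is defined there only for the four relations of
Definition~\ref{def:sat}. For completeness, the bound
$\O((|V|+|E|)\cdot\mu\cdot n)$ holds for $=$ and $\neq$ by the known gap
argument~\cite{BHO15,BGRRV26}, for which we claim no novelty. Along a play,
let $c_j$ be the cost of the suffix from $u_j$, and put $g_0=v$ and
$g_{j+1}=d\,(g_j-\gamma(u_j,u_{j+1}))$. Then $g_j-c_j=d^j(v-c_0)$, so
$c_0=v$ iff $|g_j|\leq2\mu$ for all $j$. By~\eqref{eq:tails},
$g_j\in v_i+\Z$, where $i$ is the position at step $j$. Within the range
$|g_j|\leq2\mu$, the pair $(i,g_j)$ thus takes at most $(n+1)(4\mu+1)$
values. Adding it to the state, with a sink for leaving the range, gives a
safety game for $=$ and a reachability game for $\neq$ of the required
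size.

\section{Adding Strategies and Temporal Goals}\label{sec:temporal}

The game $G^*$ ends when a sink is entered, whereas play in $G$ goes on.
This section shows how to continue. We treat Min, since Max is symmetric.

For a play $u_0u_1\dots$ of $G$ from $\init$, let $p_j$ be $u_j$ paired
with the position at step $j$, and let $c_j$ be the cost of the suffix from
$u_j$. Let $e_0=b(p_0)-v$ as before, and let $e_j=e(p_{j-1},p_j)$ for
$j\geq1$.

\begin{lemma}\label{lem:plays}
If all $e_j$ are zero, then $c_0=v$. Otherwise let $e_j$ be the first
non-zero one. If $e_j<0$ and $c_j<b(p_j)+1$, then $c_0<v$. If $e_j>0$ and
$c_j>b(p_j)-1$, then $c_0>v$.
\end{lemma}

\begin{proof}
By the definition of the labels,
$d\,(c_j-b(p_j))=e_{j+1}+c_{j+1}-b(p_{j+1})$. By induction,
$d^j(c_0-v)=e_j+c_j-b(p_j)$ whenever $e_0=\dots=e_{j-1}=0$. This gives the
last two claims. It gives the first because the right-hand side is
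bounded. \qed
\end{proof}

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, if the answer is yes, then a
satisficing strategy with at most $n+2$ memory states can be computed
within the same time bound.
\end{corollary}

\begin{proof}
Build $G^*$ with $k$ increased by two, so that $W_k$ has error
$\varepsilon<\frac18$. Min follows a memoryless winning strategy of $G^*$,
remembering only the position. Once $\low$ is entered, Min always minimizes
$\gamma(u,w)+W_k(w)/d$. From then on every step has
$\gamma(u,w)+W(w)/d\leq W(u)+2\varepsilon/d$. If the switch occurs at step
$j$, summing as in Lemma~\ref{lem:classical} gives
\[
c_j\leq W(u_j)+2\varepsilon\leq b(p_j)+\tfrac12+3\varepsilon<b(p_j)+1 .
\]
By Lemma~\ref{lem:plays}, the cost is less than $v$ if $\low$ is entered,
and equals $v$ if no sink is. \qed
\end{proof}

Next, let a temporal goal be given by a deterministic parity automaton
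$\mathcal A$, with $|\mathcal A|$ states, that reads labels of the states
of $G$. The player must ensure both the threshold and acceptance by
$\mathcal A$. In~\cite[Theorem~8]{BCV21} this is reduced to one parity game
whose size grows linearly with $\mu$. We use two games whose sizes do not
depend on $\mu$. The idea of staying in the parity-winning region and
postponing the parity goal comes from earlier work on discounted-sum parity
games~\cite{CHOV17}.

\begin{theorem}
In the setting of Theorem~\ref{thm:main}, satisficing with the temporal
goal $\mathcal A$ reduces to solving at most two parity games, each of size
$\O((|V|+|E|)\cdot|\mathcal A|\cdot n)$.
\end{theorem}

\begin{proof}
Replace $G$ by its product with $\mathcal A$, and compute the set $U$ of
states from which Min can ensure the parity condition. If $\init\notin U$,
the answer is no. Otherwise restrict $G$ to $U$. This preserves the answer,
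as Max cannot leave $U$ and no strategy that ensures parity leaves it. Let
$W$ and $G^*$ refer to the restricted game.

From any state $u$, Min can play as in Lemma~\ref{lem:classical} for $\ell$
steps and then switch to a parity-winning strategy, at cost at most
$W(u)+4\mu/d^\ell$. So Min can ensure parity together with a cost below any
given number greater than $W(u)$. For the relation $<$, the answer is
therefore yes iff $W(\init)<v$, which the reachability game on $G^*$
decides.

For $\leq$, give $(u,i)$ the priority of $u$, and make $\low$ winning and
$\high$ losing for Min. One of the players wins this parity game on
$G^*$~\cite{GTW02}. Let the winner follow a winning strategy in $G$ until a
sink is entered, say at step $j$.

Suppose Min is the winner. The sink can only be $\low$, and Min then
ensures parity and $c_j<b(p_j)+1$, which is possible since
$W(u_j)<b(p_j)+1$. By Lemma~\ref{lem:plays}, every resulting play satisfies
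parity and has cost at most $v$, whether or not it enters a sink.

Suppose Max is the winner. A play that enters no sink violates parity.
After $\high$, Max ensures $c_j\geq W(u_j)>b(p_j)-1$, so the cost exceeds
$v$ by Lemma~\ref{lem:plays}. \qed
\end{proof}

\section{Concluding remarks}

For integer discount factors, satisficing reduces to safety and
reachability games by rounding approximate optimal costs. In the language
of comparators, the proof says that at most one gap is in doubt at each
state and position, namely $b(u,i)$. Any other gap differs from it by at
least $1$, so its side of $W(u)$ is already known. This is why the counter
and the factor $\mu$ disappear together.

The essential use of the assumption on $d$ is that it makes the labels
integers. For other discount factors a non-zero label can be smaller than
the rounding error, and the argument does not apply.

\begin{thebibliography}{99}

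\bibitem{BCV21}
S.~Bansal, K.~Chatterjee, and M.~Y. Vardi.
On satisficing in quantitative games.
In \emph{Proc. TACAS}, pages 20--37, 2021. arXiv:2101.02594.

\bibitem{BCV18}
S.~Bansal, S.~Chaudhuri, and M.~Y. Vardi.
Comparator automata in quantitative verification.
In \emph{Proc. FoSSaCS}, pages 420--437, 2018.

\bibitem{BV19}
S.~Bansal and M.~Y. Vardi.
Safety and co-safety comparator automata for discounted-sum inclusion.
In \emph{Proc. CAV}, 2019.

\bibitem{BGRRV26}
N.~Bertrand, P.~Ghorpade, S.~Rajasekaran, S.~Rubin, and M.~Y. Vardi.
Categorizer automata for discounted-sum payoffs.
arXiv:2608.26763, 2026.

\bibitem{BH14}
U.~Boker and T.~A. Henzinger.
Exact and approximate determinization of discounted-sum automata.
\emph{Logical Methods in Computer Science}, 10(1), 2014.

\bibitem{BHO15}
U.~Boker, T.~A. Henzinger, and J.~Otop.
The target discounted-sum problem.
In \emph{Proc. LICS}, 2015. Revised version: arXiv:2511.22979.

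\bibitem{CHOV17}
K.~Chatterjee, T.~A. Henzinger, J.~Otop, and Y.~Velner.
Quantitative fair simulation games.
\emph{Information and Computation}, 254, 2017.

\bibitem{GTW02}
E.~Gr\"adel, W.~Thomas, and T.~Wilke, editors.
\emph{Automata, Logics, and Infinite Games}. LNCS 2500. Springer, 2002.

\bibitem{GKK88}
V.~A. Gurvich, A.~V. Karzanov, and L.~G. Khachiyan.
Cyclic games and an algorithm to find minimax cycle means in directed
graphs.
\emph{USSR Computational Mathematics and Mathematical Physics}, 28(5), 1988.

\bibitem{HMZ13}
T.~D. Hansen, P.~B. Miltersen, and U.~Zwick.
Strategy iteration is strongly polynomial for 2-player turn-based
stochastic games with a constant discount factor.
\emph{Journal of the ACM}, 60(1), 2013.

\bibitem{Koz21}
A.~Kozachinskiy.
Polyhedral value iteration for discounted games and energy games.
In \emph{Proc. SODA}, 2021. arXiv:2007.08575.

\bibitem{NHR99}
A.~Y. Ng, D.~Harada, and S.~Russell.
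Policy invariance under reward transformations: Theory and application to
reward shaping.
In \emph{Proc. ICML}, 1999.

\bibitem{Sha53}
L.~S. Shapley.
Stochastic games.
\emph{Proceedings of the National Academy of Sciences},
39(10):1095--1100, 1953.

\bibitem{ZP96}
U.~Zwick and M.~Paterson.
The complexity of mean payoff games on graphs.
\emph{Theoretical Computer Science}, 158:343--359, 1996.

\end{thebibliography}
\end{document}
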